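\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bool}{\{0,1\}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\bE}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Tight Quantum Query Bounds for Distribution-Free Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belovs (2019) tested $k$-juntas under an unknown distribution with $O(k/\eps)$ quantum membership queries and classical samples, and left open whether $\tilde O(\sqrt{k/\eps})$ is attainable.
We show that the bounded-error quantum query complexity of this problem is
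\[
\Theta\Bigl(\frac{k}{\sqrt\eps\,\log\log(1/\eps)}\Bigr)
\qquad\text{for } 2^{-k/100}\le\eps\le 1/16 .
\]
The algorithm needs only $O(k/\eps)$ classical samples, while the lower bound allows exponentially many quantum examples.

We also reduce the combined number of queries and classical samples by a factor of $\log\min\{k,1/\eps\}$.
\end{abstract}

\section{Introduction}
An algorithm that reads a tiny part of its input cannot usually decide a property exactly.
Property testing~\cite{RS,GGR} asks for less: inputs with the property must be accepted, and inputs that are $\eps$-far from it must be rejected.
Quantum algorithms speed up a number of such tasks~\cite{MdW}.
We determine how much of one of these speed-ups survives when the tester does not know how distance is measured.

\paragraph{Junta Testing.}
A function $f\colon\bool^n\to\bool$ is a \emph{$k$-junta} if its value is determined by some $k$ of its variables.
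Under the uniform distribution, Fischer et al.~\cite{FKRSS} showed that this can be tested at a cost independent of $n$.
Blais~\cite{Blais} brought the cost down to $O(k/\eps+k\log k)$ queries, and Sa\u glam~\cite{Saglam} proved that $\Omega(k\log k)$ are needed.
On the quantum side, At{\i}c{\i} and Servedio~\cite{AS} used $O(k/\eps)$ queries, and Ambainis et al.~\cite{ABRW} used $O(\sqrt{k/\eps}\log k)$.
Bun et al.~\cite{BKT} proved a lower bound of $\tilde\Omega(\sqrt k)$.
Recently, Bao, Gao and Yao~\cite{BGY} obtained the tight bound $\Theta(\sqrt{k/\eps})$ for $2^{-k/16}\le\eps\le1/8$; see also~\cite{KMSS} for constant $\eps$.

\paragraph{Distribution-free testing.}
In this model~\cite{GGR}, the tester queries $f$ and receives samples from an arbitrary unknown distribution $\cD$.
We call $f$ \emph{$\eps$-far} if $\Pr_{x\sim\cD}[f(x)\ne g(x)]\ge\eps$ for all $k$-juntas $g$.
A \emph{tester} accepts $k$-juntas and rejects $\eps$-far functions, each with probability at least $2/3$.
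Classically, Liu et al.~\cite{LCSSX} gave a tester of cost $\tilde O(k^2)/\eps$, and Bshouty~\cite{Bshouty} one of cost $O((k/\eps)\log(k/\eps))$.

Belovs~\cite{Belovs} gave a quantum tester that never rejects a junta and uses $O(k/\eps)$ queries and classical samples.
He noted that a quantum sampler for $\cD$ lowers the cost to $O(k/\sqrt\eps)$, and raised the possibility of an $\tilde O(\sqrt{k/\eps})$ algorithm.
The best published lower bound we know of is the $\Omega(\sqrt{k/\eps})$ inherited from the uniform case.

\paragraph{Results.}
Our first result improves both of Belovs's query bounds.

\begin{thm}\label{thm:main}
For $2^{-k}\le\eps\le1/4$, there is a quantum distribution-free $k$-junta tester that uses $O(k/\eps)$ classical samples and
\[
q=O\Bigl(\frac{k}{\sqrt\eps\,\log\log(1/\eps)}\Bigr)
\]
membership queries.
The classical samples can be replaced by $O(q)$ executions of a quantum sampler.
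For $\eps<2^{-k}$, the same holds with $\log(2k)$ in place of $\log\log(1/\eps)$.
\end{thm}

This is optimal, including the double logarithm, even with very generous access to $\cD$.

\begin{thm}\label{thm:lower}
Let $k$ be sufficiently large, $n\ge20k$, and $2^{-k/100}\le\eps\le1/16$.
Suppose a distribution-free $k$-junta tester accesses $\cD$ at most $2^{k/100}$ times, through classical examples, a clean quantum sampler, or a quantum example oracle.
Then it makes $\Omega\bigl(k/(\sqrt\eps\,\log\log(1/\eps))\bigr)$ membership queries.
\end{thm}

Thus the answer to Belovs's question is negative.
For small constant $\eps$, the quantum complexity is $\Theta(k)$, against $\Theta(\sqrt k)$ under the uniform distribution, and the advantage over classical testers is only a factor of $\Theta(\log k)$.

In~\cite{Belovs}, queries and classical samples are added together.
We improve the bound in this measure too.

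\begin{thm}\label{thm:sum}
For $\eps\le1/4$, there is a quantum distribution-free $k$-junta tester that uses a total of $O\bigl(k/(\eps\log\min\{2k,1/\eps\})\bigr)$ membership queries and classical samples.
\end{thm}

Unlike Belovs's tester, those of Theorems~\ref{thm:main} and~\ref{thm:sum} have two-sided error.
With one-sided error we get $O(k/\sqrt\eps)$ queries and $O(k/\eps)$ classical samples (Proposition~\ref{prp:basic}).

\paragraph{Related Results.}
Our algorithms keep the bookkeeping and the Fourier sampling step of~\cite{Belovs}.
The new ingredient is Lemma~\ref{lem:cases}: either a single sample yields many relevant variables, or it suffices to estimate the number of relevant variables without finding them.
The latter task is an instance of the union size testing of~\cite{BGY}.
We solve it with random subsets, as in~\cite{ABRW}, for Theorem~\ref{thm:main}, and with a tester from~\cite{BGY} for Theorem~\ref{thm:sum}.
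Recovering several variables at once before a union size test also appears in~\cite{BGY}, for the uniform distribution and exponentially small $\eps$.

In the lower bound, the Hamming balls around samples come from the non-adaptive lower bound of~\cite{LCSSX}.
Scattering $\cD$ over extra variables is an idea from~\cite[Section~4]{Belovs}.
The analysis uses a nested form of Zhandry's compressed oracle~\cite{Zha19,HM}, an adversary operator~\cite{HLS} whose weights fall linearly with the degree as in~\cite{BS}, and a dimension count in the spirit of~\cite{FGGS}.

\section{Preliminaries}
For a bit string $x$, we write $|x|$ for its weight, $x_S$ for its restriction to $S$, and $x^T$ for the result of flipping the positions in $T$.
The base of $\log$ is 2.

A \emph{membership query} applies $\ket{c,x}\mapsto(-1)^{cf(x)}\ket{c,x}$, where $c$ is a control bit.
A \emph{classical example} is a sample $x\sim\cD$ together with $f(x)$.
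A \emph{quantum sampler} is a unitary that maps $\ket0$ to $\sum_x\sqrt{\cD_x}\ket x\ket{\psi_x}$ for some unit vectors $\psi_x$.
It is \emph{clean} if the second register is absent, and it is a \emph{quantum example oracle} if $\ket{\psi_x}=\ket{f(x)}$.
Inverses and controlled versions are available, and a tester must work for every unitary with the stated action.

We need three standard facts about quantum search.

\begin{lem}[\cite{BBHT,BHMT}]\label{lem:aa}
Consider a quantum procedure that succeeds with probability $\sin^2\theta$, where success can be read from the output.
\begin{enumerate}
\item[(a)] With $2j+1$ executions of the procedure and its inverse, the success probability becomes $\sin^2((2j+1)\theta)$, and the output conditioned on success keeps its distribution.
\item[(b)] Given $\alpha\in(0,1]$, one can use $O(1/\sqrt\alpha)$ executions to return either nothing or a possible successful output of the procedure. The latter has probability at least $9/10$ if $\sin^2\theta\ge\alpha$.
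\item[(c)] Given $t\ge1$, one can use $O(\sqrt{Nt})$ queries to an $N$-bit string to list its ones if there are at most $t$ of them, and to report failure otherwise, with error probability at most $1/1000$.
\end{enumerate}
\end{lem}

Take a sum of $N$ independent $[0,1]$-valued variables, and let $\mu$ be its mean.
It deviates from $\mu$ by at least $a$ in a given direction with probability at most $e^{-2a^2/N}$ (Hoeffding), and is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff).

\begin{lem}\label{lem:reward}
Suppose each round of a random process earns a non-negative reward whose expectation, given the past, is at least $\gamma$.
If the total reward never exceeds $R$, then the expected number of rounds is at most $R/\gamma$.
\end{lem}
\begin{proof}
The expected total reward is at least $\gamma\sum_i\Pr[\text{round $i$ takes place}]$.
\end{proof}

\section{The Algorithm}
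Here we prove Theorems~\ref{thm:main} and~\ref{thm:sum}.
We first recall the framework of~\cite{Belovs}.

A variable is \emph{relevant} if $f$ depends on it.
A \emph{cube} $B=(x,y)$ is the subcube with antipodal vertices $x$ and $y$, and $I(B)$ is the set of positions where they differ.
If $f(x)\ne f(y)$, the cube is \emph{relevant}, and $I(B)$ contains a relevant variable.
A \emph{state} $(S,\cB)$ consists of a set of relevant variables and a set of relevant cubes, with $S$ and the sets $I(B)$, $B\in\cB$, pairwise disjoint.
Its \emph{size} is $|S|+|\cB|$, and its \emph{potential} is $2|S|+|\cB|$.
A $k$-junta has no state of size greater than $k$.

\begin{lem}[{\cite[Section 3]{Belovs}}]\label{lem:refine}
There is an $O(1)$-query procedure $\mathrm{Refine}(S,\cB)$ that turns a state with $\cB\ne\emptyset$ into another state.
The set $S$, the size and the potential do not decrease, and $S\cup\bigcup_B I(B)$ gains no new element.
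The potential increases with probability at least $1/3$.
\end{lem}
\begin{proof}
Take $B=(x,y)\in\cB$ and Fourier sample $f|_B$.
A non-empty outcome consists of relevant variables in $I(B)$; add them to $S$ and delete $B$.
Otherwise, pick a random antipodal pair $z,z'$ of $B$.
If $f(z)=f(z')$, this value differs from one of $f(x),f(y)$, say $f(x)$, and we replace $B$ by $(x,z)$ and $(x,z')$.
If $f|_B$ is $1/3$-far from constant under the uniform distribution, the outcome is non-empty with probability at least $8/9$.
If not, $f(z)=f(z')$ with probability at least $1/3$.
\end{proof}

Call a pair $(x,T)$ \emph{violating} if $f(x)\ne f(x^T)$.
For $T$ a uniformly random subset of $[n]\setminus S$, put
\[
\err_S(x)=\Pr_T[(x,T)\text{ is violating}],\qquad v(S)=\bE_{x\sim\cD}\,\err_S(x).
\]
The subroutine $\mathrm{FindCube}(S,\alpha)$ draws $\lceil2/\alpha\rceil$ such pairs classically, with $x\sim\cD$, and looks for a violating one by Lemma~\ref{lem:aa}(b).
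If it finds one, it returns the state $(\emptyset,\{(x,x^T)\})$.
It makes $O(1/\sqrt\alpha)$ queries, and succeeds with probability at least $0.9(1-e^{-2})>1/2$ when $v(S)\ge\alpha$.
This small change to Belovs's algorithm already gives the following.

\begin{prp}\label{prp:basic}
There is a tester that never rejects a $k$-junta, and uses $O(k/\sqrt\eps)$ queries and $O(k/\eps)$ classical samples.
\end{prp}
\begin{proof}
Start from the empty state.
In each round, apply Refine if $\cB\ne\emptyset$, and otherwise try to add a cube by $\mathrm{FindCube}(S,\eps)$.
Reject when the size exceeds $k$.
If $f$ is $\eps$-far and $|S|\le k$, then $v(S)\ge\eps$, because every fixing of the variables outside $S$ turns $f$ into a $k$-junta (cf.~\cite[Lemma~3.2]{LCSSX} and~\cite[Lemma~6]{Zhang}).
So each round increases the potential with probability at least $1/3$.
This can happen at most $2k+1$ times.
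By Lemma~\ref{lem:reward} and Markov's inequality, $O(k)$ rounds suffice.
\end{proof}

\subsection{Exploring a sample}
To do better, we try to get more than one variable out of each search.
Fix integers $1\le\lambda\le L$ and a set $S$ of at most $k$ relevant variables.
Call a point $x$ \emph{hot} if $\err_S(x)\ge1/2$, and \emph{warm} if $\err_S(x)\ge2^{-\lambda-1}$.
Hot points are warm.
A \emph{certificate} for $x$ is a set $A\subseteq[n]\setminus S$ with $|A|\le L$ and $\err_{S\cup A}(x)\le2^{-L-2}$.
Algorithm~\ref{alg:explore} looks for one.
It makes $O(L2^L)$ queries and returns a state that involves no variable of $S$.

\begin{algorithm}[ht]
\caption{$\mathrm{Explore}(S,x)$}\label{alg:explore}
\begin{enumerate}
\item Let $A\gets\emptyset$, $\cC\gets\emptyset$.
\item Repeat $(4L+2)2^{L+2}$ times, stopping as soon as $|A|+|\cC|>L$:
\begin{enumerate}
\item If $\cC\ne\emptyset$, let $(A,\cC)\gets\mathrm{Refine}(A,\cC)$.
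\item Otherwise, draw a uniform $T\subseteq[n]\setminus(S\cup A)$. If $(x,T)$ is violating, let $\cC\gets\{(x,x^T)\}$.
\end{enumerate}
\item Return $(A,\cC)$.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:explore}
For every $x$, with probability at least $1/2$, either the output $(A,\cC)$ has size greater than $L$, or $A$ contains a certificate for $x$.
\end{lem}
\begin{proof}
Consider the iterations before the size first exceeds $L$ or $A$ first becomes a certificate.
Each increases the potential with probability at least $2^{-L-2}$, and there are at most $2L+1$ increases.
Apply Lemma~\ref{lem:reward} and Markov's inequality, and note that $A$ never shrinks.
\end{proof}

Let $Y(x)$ be the random set that equals $A$ if $x$ is warm and the output $(A,\cC)$ has size at most $L$, and is empty otherwise.

\begin{lem}\label{lem:cases}
Let $f$ be $\eps$-far. Draw $x\sim\cD$ and run $\mathrm{Explore}(S,x)$. At least one of the following holds.
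\begin{enumerate}
\item[(a)] With probability at least $\eps/6$, $x$ is hot and the output has size greater than $\lambda$.
\item[(b)] With probability at least $\eps/6$, $x$ is warm and the output has size greater than $L$.
\item[(c)] $\Pr[Y(x)\not\subseteq R]\ge\eps/6$ for every $R\subseteq[n]\setminus S$ with $|R|\le k-|S|$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $R$ as in (c).
Call $x$ \emph{settled} if it is not warm, or if it has a certificate $A\subseteq R$, where for hot $x$ we also require $|A|\le\lambda$.
We claim that settled points $x,y$ that agree on $S\cup R$ satisfy $f(x)=f(y)$.

Conditioning on $T\cap A=\emptyset$ shows that, for all sets $J,A$ and all points $z$,
\begin{equation}\label{eq:cond}
\err_{J\cup A}(z)\le2^{|A|}\err_J(z).
\end{equation}
Suppose $f(x)\ne f(y)$.
For $J\subseteq S\cup R$, randomising $x$ or $y$ outside $J$ gives the same distribution, so
\begin{equation}\label{eq:one}
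\err_J(x)+\err_J(y)=1.
\end{equation}
Taking $J=S$, we may assume that $x$ is hot.
It has a certificate $A\subseteq R$ with $|A|\le\lambda$.
Then $\err_{S\cup A}(y)\ge1/2$ by~\eqref{eq:one}, so $y$ is warm by~\eqref{eq:cond}.
Hence $y$ has a certificate $A'\subseteq R$.
For $J=S\cup A\cup A'$, both terms in~\eqref{eq:one} are at most $2^L2^{-L-2}=1/4$ by~\eqref{eq:cond}.
This contradiction proves the claim.

So $f$ agrees with a $k$-junta on all settled points, and $x\sim\cD$ is unsettled with probability at least $\eps$.
Let $x$ be unsettled, and hence warm, and suppose the event of Lemma~\ref{lem:explore} occurs.
If the output has size at most $L$, then $A$ contains a certificate.
Either this certificate is not contained in $R$, or $x$ is hot and the certificate has more than $\lambda$ elements.
Thus the three events in (a), (b) and (c) have total probability at least $\eps/2$.
The first two do not depend on $R$, and the lemma follows.
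\end{proof}

\subsection{The tester}
For Theorem~\ref{thm:main} we take
\[
\lambda=\Bigl\lfloor\tfrac1{20}\log\min\{k,\log(1/\eps)\}\Bigr\rfloor,\qquad L=2^\lambda .
\]
We may assume that $\lambda$ exceeds a large constant, since otherwise Proposition~\ref{prp:basic} suffices.
Then $L\le k^{1/20}$, Explore makes $O(\eps^{-1/4})$ queries, and $x$ is warm iff $\err_S(x)\ge1/(2L)$.

A \emph{trial} on a list $X$ of points picks $x\in X$ and $T\subseteq[n]\setminus S$ uniformly.
It returns $\mathrm{Explore}(S,x)$ if $(x,T)$ is violating, and nothing otherwise.
Call $X$ \emph{quiet} if the pair is violating with probability at most $\sqrt\eps$.
If $v(S)<\lambda^2\eps$, a list of samples from $\cD$ is quiet with probability at least $1-\lambda^2\sqrt\eps\ge0.99$.
On a quiet list, the cost of Explore can be absorbed.

\begin{lem}\label{lem:search}
Let $P$ be a property of states that can be checked without queries, and let $\alpha\le\eps$.
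There is a procedure $\mathrm{Search}(S,X,P,\alpha)$ that makes $O(1/\sqrt\alpha)$ queries, and returns either nothing or a possible output of a trial that satisfies $P$.
If $X$ is quiet and a trial returns a state satisfying $P$ with probability at least $\alpha$, then Search returns such a state with probability at least $9/10$.
\end{lem}
\begin{proof}
Let $j=\lfloor\eps^{-1/4}/3\rfloor$.
Apply Lemma~\ref{lem:aa}(a) to the choice of a violating pair, and only then run Explore.
This costs $O(j)$ queries in all.
Let $\sin^2\theta$ be the probability of a violating pair.
For quiet $X$ we have $(2j+1)\theta\le3j\cdot\frac\pi2\eps^{1/4}\le\frac\pi2$, whence $\sin^2((2j+1)\theta)\ge j^2\sin^2\theta$.
So the probability of $P$ is multiplied by at least $j^2$.
Now apply Lemma~\ref{lem:aa}(b) with parameter $j^2\alpha\le1$.
\end{proof}

The subroutine $\mathrm{Grow}(S,g,\alpha)$ draws a list $X$ of $\lceil16/\alpha\rceil$ samples and returns the result of $\mathrm{Search}(S,X,\text{``size}>g\text{''},\alpha/2)$.
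The tester is Algorithm~\ref{alg:main}, and its last subroutine is Algorithm~\ref{alg:count}.

\begin{algorithm}[ht]
\caption{The junta tester}\label{alg:main}
\begin{enumerate}
\item Start with the empty state $(S,\cB)$.
\item Perform $240k$ rounds of the following form.
\begin{enumerate}
\item If $\cB\ne\emptyset$, let $(S,\cB)\gets\mathrm{Refine}(S,\cB)$.
\item Otherwise, make at most one of the moves below, choosing the move of gain $g$ with probability $1/(4g)$.
\begin{center}
\begin{tabular}{ll}
gain $1$: & $\mathrm{FindCube}(S,\lambda^2\eps)$\\
gain $\lambda$: & $\mathrm{Grow}(S,\lambda,\eps/12)$\\
gain $L$: & $\mathrm{Grow}(S,L,\eps/(12L))$\\
gain $k$: & $\mathrm{Count}(S)$
\end{tabular}
\end{center}
If the move returns a state $(A,\cC)$, let $(S,\cB)\gets(S\cup A,\cC)$. If it rejects, reject.
\item Reject if the size of $(S,\cB)$ exceeds $k$.
\end{enumerate}
\item Accept.
\end{enumerate}
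\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{Count}(S)$}\label{alg:count}
\begin{enumerate}
\item Let $r=k-|S|$, $\delta=L^{-3}$, $\beta=\delta/100$, and $z=(1-\frac1{r+1})^r$, with $z=1$ for $r=0$.
\item Draw a list $X$ of $m=\lceil100k/\eps\rceil$ samples.
\item Repeat $\lceil\lambda/\beta^2\rceil$ times:
\begin{enumerate}
\item Put each element of $[n]\setminus S$ into a set $H$ independently with probability $1/(r+1)$.
\item Run $\mathrm{Search}(S,X,\text{``}A\cap H\ne\emptyset\text{''},\beta/(2Lm))$ independently $\lceil\log(1/\beta)\rceil$ times. Record a \emph{miss} if no run returns a state.
\end{enumerate}
\item Reject if the fraction of misses is below $z-4\beta$. Otherwise, return nothing.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:count}
Count makes $O(k/(\lambda\sqrt\eps))$ queries.
It rejects a $k$-junta with probability at most $1/500$.
If $v(S)<\lambda^2\eps$ and case (c) of Lemma~\ref{lem:cases} holds, it rejects with probability at least $1/2$.
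\end{lem}
\begin{proof}
The number of queries is $O(\lambda L^6\cdot\lambda\cdot L^2\sqrt{k/\eps})$, which is as claimed because $L^{10}\le\sqrt k$.

Given $X$, the repetitions in Step~3 are independent.
A $k$-junta has at most $r$ relevant variables outside $S$.
The set $H$ avoids them with probability at least $z$, and then a miss is certain.
By Hoeffding's inequality, Count rejects with probability at most $e^{-32\lambda}$.

Now assume $v(S)<\lambda^2\eps$ and (c).
A sample $x$ is warm with probability at most $2Lv(S)$, so $\bE|Y(x)|\le2L^2\lambda^2\eps$.
We first extend (c) to slightly larger sets.
Let $R\subseteq[n]\setminus S$ and $r<|R|\le(1+\delta)r$.
Delete from $R$ the $|R|-r\le\delta|R|$ elements least likely to lie in $Y(x)$.
Their probabilities sum to at most $\delta\,\bE|Y(x)|\le2\lambda^2\eps/L\le\eps/12$.
Applying (c) to the remaining set, we get
\begin{equation}\label{eq:robust}
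\Pr[Y(x)\not\subseteq R]\ge\eps/12\qquad\text{whenever }|R|\le(1+\delta)r.
\end{equation}

For the analysis only, run Explore independently on each entry of $X$, and let $U$ be the union of the sets $Y(x)$.
By~\eqref{eq:robust}, each entry enlarges the union with probability at least $\eps/12$ as long as its size is at most $(1+\delta)r\le2k$.
Chernoff's bound gives $\Pr[|U|\le(1+\delta)r]\le e^{-k}$.
So, with probability at least $0.99-e^{-k}/\beta\ge0.9$, the list $X$ is quiet and satisfies
\[
\Pr\bigl[|U|\le(1+\delta)r\bigm|X\bigr]\le\beta .
\]
Fix such an $X$.

Let $\rho(H)=\Pr[U\cap H\ne\emptyset\mid X,H]$.
By the union bound and the definition of a warm point, a trial returns a state with $A\cap H\ne\emptyset$ with probability at least $\rho(H)/(2Lm)$.
Hence, if $\rho(H)\ge\beta$, a miss has probability at most $\beta$.
For every $H$, therefore, a miss has probability at most $1-\rho(H)+\beta$.

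If $|U|>(1+\delta)r$, then $|U|-r\ge\max\{1,\delta r\}\ge\delta(r+1)/2$.
As $z\ge1/e$, the set $H$ avoids such a $U$ with probability at most $ze^{-\delta/2}\le z-\delta/9\le z-11\beta$.
Averaging over $H$, a miss has probability at most $z-9\beta$.
By Hoeffding's inequality, Count rejects with probability at least $1-e^{-50\lambda}$ for this $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pair $(S,\cB)$ is always a state, so only Count can reject a $k$-junta.
It is called at most 60 times in expectation, so this happens with probability at most $60/500$.

Let $f$ be $\eps$-far.
Say that a move \emph{succeeds} if it returns a state or rejects.
For every $S$, some move succeeds with probability at least $1/2$.
If $v(S)\ge\lambda^2\eps$, it is FindCube.
Otherwise, we use Lemma~\ref{lem:cases}.
In case (c), it is Count.
In case (a), a trial with $x\sim\cD$ returns a state of size greater than $\lambda$ with probability at least $\alpha=\eps/12$.
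In case (b), it returns a state of size greater than $L$ with probability at least $\alpha=\eps/(12L)$.
By Chernoff's bound, the corresponding probability on the list drawn by Grow is at least $\alpha/2$, except with probability $e^{-2}$.
So Grow succeeds with probability at least $0.9(0.99-e^{-2})>1/2$.

Give reward 1 when Refine increases the potential, and reward $g$ when a move of gain $g$ succeeds.
Each round has expected reward at least $1/8$.
Until rejection, the total reward is at most the potential, which is at most $2k$.
The last round adds at most $k$.
By Lemma~\ref{lem:reward}, the loop would reject after at most $24k$ rounds in expectation.
So it rejects within $240k$ rounds with probability at least $9/10$.

A move of gain $g$ uses $O(g/(\lambda\sqrt\eps))$ queries and $O(g/\eps)$ samples; for $g=L$, note that $\sqrt L=O(L/\lambda)$.
It is chosen with probability $1/(4g)$, so the expected totals are $O(k/(\lambda\sqrt\eps))$ and $O(k/\eps)$.
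We stop and accept if either total would exceed ten times this bound.
A far function is still rejected with probability at least $7/10$.

Given a quantum sampler, we draw no lists.
FindCube applies Lemma~\ref{lem:aa}(b) directly to a pair $(x,T)$ with $x\sim\cD$, also in Proposition~\ref{prp:basic}, and trials take $x$ from the sampler.
This needs $O(1)$ executions per query.
The analysis is the same, except that in Lemma~\ref{lem:count} the list serves only to define $U$, and we average over it instead of fixing it.
\end{proof}

\subsection{Using fewer samples}
Theorem~\ref{thm:sum} comes from other parameters in Lemma~\ref{lem:cases} and the following result.

\begin{lem}[{\cite[Theorems 1.5 and 3.2]{BGY}}]\label{lem:union}
Let $k$ be sufficiently large and $0<\delta<1/32$.
Let $Z$ be a random subset of a known finite set.
Then $O(k/(\delta\log k))$ independent copies of $Z$ suffice to distinguish, with bounded error, the case that some set of size at most $k$ always contains $Z$ from the case that every such set fails to contain $Z$ with probability at least $\delta$.
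\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Let $\lambda=L=\lfloor\frac1{20}\log\min\{k,1/\eps\}\rfloor$, which we may again assume to be large, and let $W=2^{L+1}$.
Explore makes $E=O(\eps^{-1/10})$ queries, and case (a) of Lemma~\ref{lem:cases} now implies case (b).
We run Algorithm~\ref{alg:main} with three moves.

The move of gain 1 is $\mathrm{FindCube}(S,L\eps)$.
It succeeds with probability at least $1/2$ if $v(S)\ge L\eps$.

The move of gain $L$ draws $\lceil96/\eps\rceil$ samples.
It applies Lemma~\ref{lem:aa}(b), with $\alpha=\eps/12$, to the procedure that explores a random one of them and succeeds if the size exceeds $L$.
This takes $O(E/\sqrt\eps)=O(1/\eps)$ queries.
In case (b), it succeeds with probability at least $1/2$ by Chernoff's bound.

For the move of gain $k$, define $Z$ as follows.
Draw $x\sim\cD$ and $W$ independent uniform sets $T\subseteq[n]\setminus S$.
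If some $(x,T)$ is violating, run $\mathrm{Explore}(S,x)$ and let $Z=S\cup A$.
Otherwise, let $Z=S$.
All elements of $Z$ are relevant.
A warm $x$ is explored with probability at least $1/2$, so in case (c) every set of size at most $k$ fails to contain $Z$ with probability at least $\eps/12$.
We apply Lemma~\ref{lem:union} with $\delta=\eps/12$ and the error reduced to $1/1000$, and reject in its second case.

This requires $M=\Theta(k/(\eps\log k))$ copies of $Z$.
We draw all $MW$ pairs classically and list the violating ones by Lemma~\ref{lem:aa}(c) with $t=\lceil100MWL\eps\rceil$, returning nothing on failure.
Then we explore the points found.
The number of queries is $O(\sqrt{MWt}+tE)=O(M)$.
A $k$-junta is rejected with probability at most $2/1000$.
If $v(S)<L\eps$, there are at most $t$ violating pairs with probability at least $0.99$, so in case (c) the move rejects with probability at least $1/2$.

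A move of gain $g$ now uses $O(g/(L\eps))$ queries and samples.
The rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{Optimality of the Algorithm}
We now prove Theorem~\ref{thm:lower}.
Fix a tester as in the theorem, and let $q$ be its number of membership queries.
Symbols introduced in Section~3 are free for reuse.
Put
\[
K=\lfloor k/2\rfloor,\qquad p=8\eps\le1/2,\qquad h=\lceil\ln(1/p)\rceil+2,\qquad s=\lfloor2^{K/3}\rfloor .
\]
Terms $o(1)$ tend to zero as $k$ grows, uniformly in $n$ and $\eps$.
We begin by making the access to $\cD$ classical.

\begin{lem}\label{lem:classical}
There is a $k$-junta tester for functions of $33K$ variables, with distance parameter $2\eps$ and error at most $0.34$, that uses $q$ queries and $s$ classical examples.
\end{lem}
\begin{proof}
Let $(f,\cD)$ be the input and $w=n-33K\ge2k$.
Draw $x_i\sim\cD$ independently for all $i\in\bool^w$.
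Let $f'(i,x)=f(x)$, and let $\cD'$ be uniform on the points $(i,x_i)$.
If $f$ is a $k$-junta, so is $f'$.
If $f$ is $2\eps$-far, then a fixed $k$-junta on $n$ variables differs from $f'$ at each $(i,x_i)$ independently with probability at least $2\eps$.
By Hoeffding's inequality and the union bound, $f'$ is $\eps$-far under $\cD'$, except with probability $2^n2^{2^k}\exp(-2\eps^22^w)=o(1)$.

Each kind of access to $\cD'$ can be implemented by Hadamard gates on $i$ and $O(1)$ queries to the map $i\mapsto(x_i,f(x_i))$.
We use Zhandry's theorem on small-range distributions~\cite{Zha12}.
It concerns an algorithm making $T$ quantum queries to a map whose values are independent draws from one distribution.
If we instead draw only $s$ values, and give each argument one of them uniformly and independently, the acceptance probability changes by $O(T^3/s)$.
Here $T=O(2^{k/100})$, so the change is $o(1)$, and the new map can be built from $s$ classical examples.
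\end{proof}

\subsection{The hard instances}
The idea is to hide a set $U$ of $K$ variables, and to alter a junta inside large Hamming balls around half of the examples.
To see the boundary of a ball, the tester must flip many variables but few of those in $U$, so it must learn a good part of $U$.
We enforce this by a list of threshold tests.
Their thresholds increase, which makes the later and longer tests very hard to observe.

An input is a pair $(\kappa,y)$, with a \emph{key} $\kappa\in\bool^K$ and a string $y\in\bool^V$, where $V=[K]\times\mathbb Z_{32}$.
Choose $u\in\mathbb Z_{32}^K$ uniformly, and let $U=\{(i,u_i):i\in[K]\}$.
Set $m=2K$ and
\[
\theta_j=\frac{1-2^{-j}}{16},\qquad b_0=0,\qquad b_1=2^{14}\lceil\ln h\rceil,\qquad b_j=2^{3j+11}h\quad(j\ge2).
\]
For each key, independently, choose
\begin{itemize}
\item a bit $a$ that is 1 with probability $p$, a uniform bit $r$, and a uniform $c\in\bool^U$;
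\item \emph{blocks} $B_1,\dots,B_m$, where $B_j$ is a sequence of $b_j$ independent uniform elements of $U$;
\item $M=2^{k+5}$ independent uniform \emph{centres} in the subcube $Q=\{y:y_U=c\}$.
\end{itemize}
We omit the key from this notation.
A \emph{ball} is the set of points within Hamming distance $8K$ of a centre.
Block $B_j$ \emph{fires} on $y$ if $y$ differs from $c$ on more than $\theta_jb_j$ of its entries.
The \emph{level} of $y$ is the least $j$ such that $B_j$ fires.
If no block fires, the level is $m+1$ when $y$ is in no ball, and $m+2$ otherwise.
Define
\[
f^\no(\kappa,y)=r\oplus a\cdot[\text{the level of $y$ is odd}].
\]
To sample from $\cD^\no$, pick a uniform key and a uniform \emph{type} $t\in\bool$.
Take $y$ to be a uniform point of $Q$ if $t=0$, and a uniformly chosen centre if $t=1$.

We record two estimates.
A uniform point of $Q$ has $31K$ free coordinates, so it is within distance $8K$ of a fixed point with probability at most $\exp(-2(7.5K)^2/(31K))\le e^{-3.6K}$.
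As $Me^{-3.6K}\le e^{-K}$, for fixed $u$ and $c$,
\begin{equation}\label{eq:balls}
\Pr[\text{a given $y$ is in a ball}]\le e^{-K},\quad\text{and the balls cover at most an $e^{-K}$ fraction of $Q$.}
\end{equation}
Next, fix $u$, $c$ and $y$, and let $\rho$ be the fraction of $U$ on which $y$ differs from $c$.
Since $\theta_{j+1}-\theta_j=2^{-j-5}$, either $\rho\ge\theta_j+2^{-j-6}$ or $\rho\le\theta_{j+1}-2^{-j-6}$.
Hoeffding's inequality, applied to $B_j$ or to $B_{j+1}$ respectively, gives
\begin{equation}\label{eq:skip}
\Pr[\text{$B_j$ does not fire and $B_{j+1}$ fires}]\le\exp(-2^{-2j-11}b_j)\le
\begin{cases}h^{-2},&j=1,\\ p^{2^j},&j\ge2.\end{cases}
\end{equation}

\begin{lem}\label{lem:far}
With probability $1-o(1)$, the function $f^\no$ is $2\eps$-far under $\cD^\no$.
\end{lem}
\begin{proof}
Fix a key and a $k$-junta $g$ on $\bool^V$, and let $\gamma$ be the fraction of $Q$ on which $g=1$.
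The fraction of centres with $g=1$ is at least $\gamma-1/4$, except with probability $e^{-M/8}$.
There are $2^K$ keys and at most $2^{32K}2^{2^k}$ juntas, so with probability $1-o(1)$ this holds for all of them.

No block fires on $Q$, and $m$ is even.
So, for a key with $a=1$, the function $f^\no\oplus r$ is 0 at the centres and 1 on the part of $Q$ outside the balls.
Conditioned on this key, it differs from $g$ with probability at least
\[
\tfrac12(1-\gamma-e^{-K})+\tfrac12(\gamma-\tfrac14)\ge\tfrac13 .
\]
Juntas are closed under negation and under fixing the key.
With probability $1-o(1)$, at least a $3p/4$ fraction of the keys have $a=1$.
The distance is then at least $p/4=2\eps$.
\end{proof}

We now couple $f^\no$ with a junta.
For every key $\kappa$, draw one sample $(\kappa,x_\kappa)$ from $\cD^\no$ conditioned on $\kappa$.
Let $t_\kappa$ be its type, and let $\ell_\kappa=r\oplus a(1-t_\kappa)$.
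Call $(x_\kappa,t_\kappa,\ell_\kappa)_\kappa$ the \emph{table}.
Define
\[
f^\yes(\kappa,y)=\ell_\kappa\oplus a\cdot[\text{the level of $y$ is at most $m$ and has the parity of $t_\kappa$}],
\]
and let $\cD^\yes$ be uniform on the points $(\kappa,x_\kappa)$.
This function depends only on $\kappa$ and $y_U$, so it is a $k$-junta.
It can differ from $f^\no$ only at level $m+1$ when $t_\kappa=1$, and only at level $m+2$ when $t_\kappa=0$.

Choose $s$ independent uniform keys, and give the tester of Lemma~\ref{lem:classical} the corresponding points $(\kappa,x_\kappa)$ with labels $\ell_\kappa$.
These are distributed exactly as examples for $(f^\yes,\cD^\yes)$.
Conditioned on $(f^\no,\cD^\no)$, they are within total variation distance $s^22^{-K}+se^{-K}=o(1)$ of examples for that pair.
Indeed, the only discrepancies are a repeated key, and a point of type 0 that falls in a ball.

By Lemma~\ref{lem:far} and averaging, we can fix the table and the $s$ keys so that
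\begin{equation}\label{eq:gap}
\alpha-\beta\ge1/4,
\end{equation}
where $\alpha$ and $\beta$ are the probabilities of acceptance with oracles $f^\yes$ and $f^\no$, averaged over the remaining randomness.
We are left with a $q$-query algorithm that uses no examples.

Because $c$ and $r$ are uniform, the table is independent of $u$, the bits $a$ and the blocks.
Fixing it therefore leaves their distribution unchanged.
We now have $c=(x_\kappa)_U$.
The centres are $M-t_\kappa$ independent uniform points of $Q$, together with $x_\kappa$ if $t_\kappa=1$.

We collect the randomness not used by $f^\yes$ in a variable $\zeta$, independent of $u$, the bits $a$ and the other blocks.
For each key, $\zeta$ holds $M-t_\kappa$ uniform strings, which become centres when their coordinates in $U$ are overwritten by $c$.
If $t_\kappa=1$, it also holds the sequence in $[K]^{b_m}$ that, together with $u$, determines $B_m$.

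Call a query $(\kappa,y)$ \emph{risky} in either of two cases:
\begin{itemize}
\item $t_\kappa=1$, $|y\oplus x_\kappa|>8K$, and $B_m$ does not fire on $y$;
\item $t_\kappa=0$, and $y$ is in a ball.
\end{itemize}
This depends only on $u$ and $\zeta$, and $f^\yes=f^\no$ on all other queries.
Call a query \emph{bad} if $|y\oplus x_\kappa|>8K$ but $|(y\oplus x_\kappa)_U|\le K/8$.
This depends only on $u$.
For every query,
\begin{equation}\label{eq:bad}
\Pr_u[\text{bad}]\le e^{-K/32},\qquad\text{and}\qquad\Pr_\zeta[\text{risky}]\le e^{-K}\ \text{ for each $u$ for which it is not bad.}
\end{equation}
For the first bound, if $|y\oplus x_\kappa|>8K$, then $|(y\oplus x_\kappa)_U|$ is a sum of $K$ independent bits with mean above $K/4$.
The second is~\eqref{eq:balls} for type 0.
For type 1, we may assume $\rho>1/8$.
As $\theta_m<1/16$, the block $B_m$ then fails to fire with probability at most $e^{-b_m/128}\le e^{-K}$.

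\subsection{Compressing the oracle}
We next hold the remaining randomness of $f^\yes$ in superposition, in a \emph{database}.
For each key $\kappa$ and each $j\in[m]$ of the parity of $t_\kappa$, it has a register $R_j$.
This register stores $B_{j-1}$ and $B_j$, and also $a$ if $j\le2$.
Its basis consists of a symbol $\bot$ and all possible contents, where blocks may be arbitrary sequences over $V$ of the right lengths.
Firing is defined for such blocks by comparing $y$ with $x_\kappa$.
The initial state of $R_j$ is
\[
\ket{\mu_j(u)}=\Bigl(\frac1{\sqrt K}\sum_{i\in[K]}\ket{i,u_i}\Bigr)^{\otimes(b_{j-1}+b_j)},
\]
tensored with $\sqrt{1-p}\ket0+\sqrt p\ket1$ if $j\le2$.

Fix a query $(\kappa,y)$.
Let $\Pi_j$ project onto the basis states in which no register of $\kappa$ up to and including $R_j$ holds $\bot$, $a=1$, and $B_j$ is the first block that fires.
These projectors are mutually orthogonal.
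Let $\mathcal O$ act on this query as
\[
(-1)^{\ell_\kappa}\Bigl(I-2\sum_{j\equiv t_\kappa\ (\mathrm{mod}\ 2)}\Pi_j\Bigr)
\]
if the control bit is 1, and as the identity otherwise.
The unitary $\mathcal O$ is diagonal and does not depend on $u$.
Running the algorithm with $\mathcal O$ on the initial database is equivalent to running it with a random $f^\yes$ for the given $u$.

For $f^\no$ we use a diagonal unitary $\mathcal O'(u,\zeta)$.
It applies $(-1)^{f^\no(\kappa,y)}$ if the control bit is 1, the query is risky, and the database has no $\bot$ and no entry outside $U$.
Elsewhere it equals $\mathcal O$.

The \emph{degree} of a character of $\mathbb Z_{32}^K$ is the number of coordinates it depends on.
A vector- or operator-valued function of $u$ has degree at most $d$ if its Fourier expansion uses only characters of degree at most $d$.
Degree is subadditive under products, and $\ket{\mu_j(u)}$ has degree at most $b_{j-1}+b_j$.

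\begin{lem}\label{lem:compress}
There is a unitary $C(u)$ on the database that maps its initial state to $\ket{\bot,\dots,\bot}$ and satisfies
\[
C(u)\,\mathcal O\,C(u)^*=\mathcal O+\sum_{j=1}^m\Delta_j(u),
\]
where $\Delta_j$ has degree at most $8b_j$ and $\|\Delta_j(u)\|\le6\sqrt{\pi_j}$.
Here $\pi_1=p$, $\pi_2=p/h^2$, and $\pi_j=p^{2^{j-1}}$ for $j\ge3$.
\end{lem}
\begin{proof}
Fix a key, and let $j$ range over the indices of its registers.
With $w_j=\ket\bot-\ket{\mu_j(u)}$, the reflection $I-w_jw_j^*$ swaps $\ket\bot$ and $\ket{\mu_j(u)}$.
Let $C_j$ apply this reflection to $R_j$ if all later registers of the key hold $\bot$, and do nothing otherwise.
Multiply the $C_j$ with indices increasing from left to right.
This product turns the initial registers into $\bot$ one at a time, starting from the last.
Let $C(u)$ be the tensor product of these products over all keys.

All the operators in the statement are block-diagonal in the query, so fix a query $(\kappa,y)$ with control bit 1.
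The factors of $C(u)$ for other keys cancel.
Let $C_{<j}$ be the product of the factors for $\kappa$ to the left of $C_j$.
The required identity follows by telescoping, with
\[
\Delta_j=C_{<j}\,(C_j\mathcal OC_j-\mathcal O)\,C_{<j}^*,
\]
and with $\Delta_j=0$ for $j$ of the other parity.
As $C_j$ has degree at most $2(b_{j-1}+b_j)$, the degree of $\Delta_j$ is at most $4\sum_{i\le j}b_i\le8b_j$.

It remains to bound $\|\Delta_j\|=\|[C_j,\mathcal O]\|$.
Both operators preserve the subspace where all registers after $R_j$ hold $\bot$, and $C_j$ is the identity on its complement.
On this subspace, $\Pi_i=0$ for $i>j$.
For $i<j$, the projector $\Pi_i$ acts only on earlier registers and commutes with $C_j$.
Hence
\[
\|[C_j,\mathcal O]\|\le2\|[w_jw_j^*,\Pi_j]\|\le4\sqrt2\,\bigl\|\Pi_j(I\otimes\ket{\mu_j(u)})\bigr\|,
\]
where $I$ acts on the earlier registers, and we used $\Pi_j(I\otimes\ket\bot)=0$ and $\|w_j\|=\sqrt2$.
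Since $\Pi_j$ is diagonal, the square of the last norm is the largest probability, over contents of the earlier registers, that random contents of $R_j$ satisfy $\Pi_j$.
This requires $a=1$ if $j\le2$.
If $j\ge2$, it requires that $B_j$ fires and $B_{j-1}$ does not.
By~\eqref{eq:skip}, the probability is at most $\pi_j$.
\end{proof}

\subsection{The progress measure}
We work with functions from $u$ to the joint space of the algorithm and the database, with inner product $\langle\varphi,\psi\rangle=\bE_u\langle\varphi(u),\psi(u)\rangle$.
An operator-valued function $\Delta$ acts pointwise, and has norm $\max_u\|\Delta(u)\|$.
Let $P_i$ project onto the functions of degree at most $i$, and put
\[
N=\lfloor K/1000\rfloor,\qquad\Gamma=\frac1N\sum_{i=0}^{N-1}P_i .
\]
Then $\|\Gamma\|\le1$, $\Gamma$ fixes constant functions, and $\Gamma$ commutes with every operator that does not depend on $u$.
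Let $\Pi_{\mathrm{bad}}(u)$ and $\Pi_{\mathrm{risky}}(u,\zeta)$ project the query register onto the bad and the risky queries.

\begin{lem}\label{lem:gamma}
(a) If $\Delta$ has degree at most $d$, where $d\ge1$, then $\|[\Gamma,\Delta]\|\le2d\|\Delta\|/N$.

(b) $\|\Pi_{\mathrm{bad}}\Gamma\|^2\le e^{-K/64}$.
\end{lem}
\begin{proof}
(a) The commutator $[P_i,\Delta]=P_i\Delta(I-P_i)-(I-P_i)\Delta P_i$ has norm at most $\|\Delta\|$.
Multiplication by $\Delta$ changes the degree of a character by at most $d$, so this commutator is supported, on both sides, on the degrees from $i-d+1$ to $i+d$.
These ranges are disjoint for distinct $i$ in one residue class modulo $2d$.
So each of the $2d$ classes contributes an operator of norm at most $\|\Delta\|$ to $\sum_i[P_i,\Delta]$.

(b) There are at most $(32eK/N)^N\le e^{K/64}$ characters of degree below $N$.
Let $\varphi=\sum_\chi\chi\,\varphi_\chi$ lie in their span, and let a subscript $z$ denote the component with query $z$.
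By the Cauchy--Schwarz inequality, $\|\varphi(u)_z\|^2\le e^{K/64}\sum_\chi\|\varphi_{\chi,z}\|^2$ for all $u$.
By~\eqref{eq:bad} and Parseval's identity,
\[
\|\Pi_{\mathrm{bad}}\varphi\|^2\le\sum_z\Pr_u[z\text{ is bad}]\;e^{K/64}\sum_\chi\|\varphi_{\chi,z}\|^2\le e^{-K/64}\|\varphi\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Defer all measurements of the algorithm to the end.
Run it with $\mathcal O$ and with $\mathcal O'$, and let $\varphi(u)$ and $\varphi'_\zeta(u)$ be the current states of the two runs, multiplied by $C(u)$.
We track
\[
\Phi=\bE_\zeta\langle\Gamma\varphi,\varphi'_\zeta\rangle .
\]
At the start, both are the same constant function by Lemma~\ref{lem:compress}, so $\Phi=1$.
The projector onto acceptance commutes with $C$ and $\Gamma$.
At the end, therefore, the Cauchy--Schwarz inequality and~\eqref{eq:gap} give
\[
|\Phi|\le\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le\sqrt{1-(\alpha-\beta)^2}<0.97 .
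\]

The algorithm's own unitaries also commute with $C$ and $\Gamma$, and leave $\Phi$ unchanged.
A query applies $G=C\mathcal OC^*$ to $\varphi$, and $G'_\zeta=C\mathcal O'C^*$ to $\varphi'_\zeta$.
It changes $\Phi$ by
\begin{equation}\label{eq:change}
\bE_\zeta\bigl\langle[\Gamma,G]\varphi,\;G\varphi'_\zeta\bigr\rangle+\bE_\zeta\bigl\langle\Gamma G\varphi,\;(G'_\zeta-G)\varphi'_\zeta\bigr\rangle .
\end{equation}
As $[\Gamma,\mathcal O]=0$, Lemmas~\ref{lem:compress} and~\ref{lem:gamma}(a) bound the absolute value of the first term by
\[
\frac{96}N\sum_jb_j\sqrt{\pi_j}
\le\frac{96}N\Bigl(b_1\sqrt p+2^{17}\sqrt p+\sum_{j\ge3}2^{3j+11}h\,p^{2^{j-2}}\Bigr)
=O\Bigl(\frac{\sqrt p\,\ln h}K\Bigr).
\]
Here the last sum is $O(hp^2)=O(\sqrt p)$, because $p\le1/2$.

For the second term, $\mathcal O'-\mathcal O$ vanishes on queries that are not risky, and $\Pi_{\mathrm{risky}}$ commutes with $C$.
Hence $G'_\zeta-G=\Pi_{\mathrm{risky}}(G'_\zeta-G)$.
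The vector $\Gamma G\varphi$ does not depend on $\zeta$.
By~\eqref{eq:bad} and Lemma~\ref{lem:gamma}(b), the second term has absolute value at most
\[
2\sqrt{\bE_\zeta\|\Pi_{\mathrm{risky}}\Gamma G\varphi\|^2}\le2\sqrt{\|\Pi_{\mathrm{bad}}\Gamma G\varphi\|^2+e^{-K}}\le3e^{-K/128}.
\]
This is $O(\sqrt p/K)$, since $\sqrt p\ge2^{-K/100}$ and $(\ln2)/100<1/128$.

So each query changes $\Phi$ by $O(\sqrt p\ln h/K)$, while the total change is at least $0.03$.
It follows that
\[
q=\Omega\Bigl(\frac K{\sqrt p\,\ln h}\Bigr)=\Omega\Bigl(\frac k{\sqrt\eps\,\log\log(1/\eps)}\Bigr).\qedhere
\]
\end{proof}

\section{Discussion}
For $n\ge20k$ and $2^{-k/100}\le\eps\le1/16$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the number of membership queries up to a constant factor.
With a quantum sampler they also determine the total number of oracle calls, since $k/\sqrt\eps\le2^{k/100}$ in this range when $k$ is large.

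With classical samples, the total cost is $\Theta(k)$ for constant $\eps$, but we have not shown that Theorem~\ref{thm:sum} is optimal as $\eps\to0$.
Our hard instances also rely on $\cD$ being unknown, as the tester must not see examples of both types for one key.
It would be interesting to know whether some fixed, known distribution already forces $\Omega(k)$ quantum queries.

\begin{thebibliography}{99}\small
\bibitem{ABRW} A.~Ambainis, A.~Belovs, O.~Regev, and R.~de Wolf. Efficient quantum algorithms for (gapped) group testing and junta testing. In \emph{Proc.\ SODA}, 2016. arXiv:1507.03126.
\bibitem{AS} A.~At{\i}c{\i} and R.~A. Servedio. Quantum algorithms for learning and testing juntas. \emph{Quantum Information Processing}, 6(5), 2007.
\bibitem{BGY} J.~Bao, M.~Gao, and P.~Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.
\bibitem{Belovs} A.~Belovs. Quantum algorithm for distribution-free junta testing. arXiv:1903.08462, 2019.
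\bibitem{BS} A.~Belovs and R.~\v Spalek. Adversary lower bound for the $k$-sum problem. In \emph{Proc.\ ITCS}, 2013.
\bibitem{Blais} E.~Blais. Testing juntas nearly optimally. In \emph{Proc.\ STOC}, 2009.
\bibitem{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp. Tight bounds on quantum searching. \emph{Fortschritte der Physik}, 46, 1998.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305, 2002.
\bibitem{Bshouty} N.~H. Bshouty. Almost optimal distribution-free junta testing. In \emph{Proc.\ CCC}, 2019. arXiv:1901.00717.
\bibitem{BKT} M.~Bun, R.~Kothari, and J.~Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. In \emph{Proc.\ STOC}, 2018.
\bibitem{FGGS} E.~Farhi, J.~Goldstone, S.~Gutmann, and M.~Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. \emph{Physical Review A}, 60, 1999.
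\bibitem{FKRSS} E.~Fischer, G.~Kindler, D.~Ron, S.~Safra, and A.~Samorodnitsky. Testing juntas. \emph{Journal of Computer and System Sciences}, 68(4), 2004.
\bibitem{GGR} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45(4), 1998.
\bibitem{HM} Y.~Hamoudi and F.~Magniez. Quantum time-space tradeoff for finding multiple collision pairs. In \emph{Proc.\ TQC}, 2021.
\bibitem{HLS} P.~H{\o}yer, T.~Lee, and R.~\v Spalek. Negative weights make adversaries stronger. In \emph{Proc.\ STOC}, 2007.
\bibitem{KMSS} C.~Kayal, F.~Magniez, S.~Sen, and D.~Szab\'o. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.
\bibitem{LCSSX} Z.~Liu, X.~Chen, R.~A. Servedio, Y.~Sheng, and J.~Xie. Distribution-free junta testing. In \emph{Proc.\ STOC}, 2018. arXiv:1802.04859.
\bibitem{MdW} A.~Montanaro and R.~de Wolf. A survey of quantum property testing. \emph{Theory of Computing Graduate Surveys}, 7, 2016.
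\bibitem{RS} R.~Rubinfeld and M.~Sudan. Robust characterizations of polynomials with applications to program testing. \emph{SIAM Journal on Computing}, 25(2), 1996.
\bibitem{Saglam} M.~Sa\u glam. Near log-convexity of measured heat in (discrete) time and consequences. In \emph{Proc.\ FOCS}, 2018.
\bibitem{Zha12} M.~Zhandry. How to construct quantum random functions. In \emph{Proc.\ FOCS}, 2012. ECCC TR12-140.
\bibitem{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{Proc.\ CRYPTO}, 2019.
\bibitem{Zhang} X.~Zhang. Near-linear regimes for one-sided distribution-free junta testing. arXiv:1911.10833.
\end{thebibliography}

\end{document}
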